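\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\e{\varepsilon}
\def\R{\mathbb{R}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{\bf Reversible transformation boundary regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transformation boundary regression model can be fitted with any of the observed variables as the response. In frontier analysis this is the choice between output and input orientation. We characterize, in every dimension, the joint distributions for which the error is independent of the covariates in all orientations at once. No smoothness beyond continuity is assumed of the transformations or the boundary functions, and only one of the errors is assumed to have a positive continuous density. Unless the variables split into independent groups, there are exactly two cases. Either all errors are exponential and the frontier is arbitrary, or all errors are of gamma or log-beta type with a common shape parameter and the frontier is a zero set of a multi-affine polynomial in Box-Cox coordinates. Every other error density therefore identifies the orientation. For two variables the result removes all differentiability assumptions from the Koudou-Vallois classification of independence properties of Matsumoto-Yor type, and adds a case that is missing there.
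\end{abstract}

\section{Introduction}

Frontier data can be read in more than one direction. A firm that produces the output $Y$ from the input $X$ may be called inefficient because it could have produced more, or because it could have used less. The frontier is the same in these two orientations. What differs is the assumption that the inefficiency is independent of the explanatory variable. This assumption underlies the bootstrap of Simar and Wilson (1998), and tests for it are discussed by Wilson (2003). Neumeyer, Selk and Tillier (2020) proposed to produce the independence by a monotone transformation of the response. Their model is
\begin{equation}\label{nst}
\Lambda_0(Y)=h_0(X)+\e,\qquad \e\le 0\mbox{ independent of }X,
\end{equation}
with continuous $\Lambda_0$ and $h_0$. They showed that $\Lambda_0$ can be identified and consistently estimated within a parametric class. A boundary curve is equivariant under monotone transformations of either variable, so one could equally well transform $X$ and regress it on $Y$. We ask when both attempts succeed and, more generally, when each of $d$ variables can serve as the response.

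For two variables the question is related to a classical topic in distribution theory. Koudou and Vallois (2012) asked for which decreasing bijections $g$ of $(0,\infty)$ there are independent positive $U,V$ such that $g(U+V)$ and $g(U)-g(U+V)$ are independent. This says that the pair $(U,U+V)$ follows a transformation boundary model in both orientations. They found four classes of functions, among them the function $1/x$ of Matsumoto and Yor (2001). They assumed that $U$ and $V$ have positive, twice differentiable densities and that $1/g'$ is given by an everywhere convergent power series, and they left the problem without smoothness open. Theirs is the closest earlier work. For particular fixed frontiers the distributions have been characterized without any density assumption, for instance by Lukacs (1955) and Letac and Weso{\l}owski (2000); see Sasada and Uozumi (2022) for an overview. In causal inference, Zhang and Hyv\"arinen (2009) listed the transformation models that can hold in both directions. They assumed three derivatives and an error density that is positive on the whole line, which excludes boundary models.

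For more than two variables, several distributions with our property are known. They include the Dirichlet distribution (Darroch and Ratcliff, 1971; Fabius, 1973), its graphical versions (Ko{\l}odziejek, Weso{\l}owski and Zeng, 2024), and the determinantal laws of Massam and Weso{\l}owski (2004) and Sabot, Tarr\`es and Zeng (2017). The multivariate characterizations that we know of all fix the frontier in advance.

In this paper the frontier and the transformations are unknown and merely continuous, and the dimension is arbitrary. Unless the errors are exponential, the joint density turns out to be an exponentially tilted power of a multi-affine polynomial. The main difficulty is that smoothness cannot be proved in advance, because in the exponential case singular frontiers do occur. We deal with this by counting fixed points of a family of maps that preserve the odds ratios of the joint density.

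Section 2 introduces the model and section 3 constructs the reversible distributions. Section 4 states that there are no others and draws consequences for model (\ref{nst}) and for the problem of Koudou and Vallois. The two theorems are proved in the appendix.

\section{Model}

Let $(Z_1,\dots,Z_d)$, $d\ge2$, be the observed vector and let $W_j=\Lambda_j(Z_j)$, where each $\Lambda_j$ is continuous and strictly monotone. One should think of increasing $\Lambda_j$ for outputs and decreasing $\Lambda_j$ for inputs. Since the transformations are arbitrary, it suffices to describe the possible distributions of $W=(W_1,\dots,W_d)$. Write $w_{-j}$ for the vector $w$ without its $j$th coordinate, and consider the $d$ regression equations
\begin{equation}\label{model}
W_j=h_j(W_{-j})+\e_j,\qquad j=1,\dots,d.
\end{equation}
We call $W$ {\it reversible} if (\ref{model}) holds together with the following assumptions.
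\begin{enumerate}[label=(\textbf{A\arabic{*}})]
\item\label{A1} For each $j$, the error $\e_j$ is independent of $W_{-j}$ and has support $(-\infty,0]$.
\item\label{A2} For each $j$, the vector $W_{-j}$ lies almost surely in the interior $\Omega_j$ of its support, and $h_j:\Omega_j\to\R$ is continuous.
\item\label{A3} At least one of the errors has a density that is positive and continuous on $(-\infty,0)$.
\end{enumerate}
Assumptions \ref{A1} and \ref{A2} correspond to the conditions on the error distribution and the boundary curve under which Neumeyer et al.\ (2020) prove identifiability. Assumption \ref{A3} is additional.

A nonempty open set $\Omega\subset\R^d$ will be called a {\it frontier region} if for every $j$
\begin{equation}\label{region}
\Omega=\{w\mid w_{-j}\in\Omega_j,\ w_j<h_j(w_{-j})\}
\end{equation}
with an open set $\Omega_j$ and a continuous function $h_j:\Omega_j\to\R$. Then $\Omega$ and its projections $\Omega_j$ are lower sets, i.e.\ they are stable under decreasing a coordinate. In particular they are connected, and each $h_j$ is nonincreasing in every argument. A nonempty section of $\Omega$, obtained by fixing some coordinates, is again a frontier region.

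\begin{rem}\label{support}\rm
Under \ref{A1} and \ref{A2} the interior $\Omega$ of the support of $W$ satisfies (\ref{region}). Indeed, the support is the closure of the open set on the right hand side of (\ref{region}). If $w$ is an interior point of the support, then $w_{-j}\in\Omega_j$, and continuity of $h_j$ gives $w_j<h_j(w_{-j})$.
\end{rem}

Joining independent reversible vectors gives a reversible vector. We therefore restrict attention to {\it indecomposable} $W$, whose coordinates cannot be split into two nonempty independent groups. For $d=2$ this just means that $W_1$ and $W_2$ are dependent.

\section{Constructing reversible models}

For $\kappa\ge0$ let $\varphi_\kappa(w)$ be the Box-Cox transform of $e^w$, that is
$$\varphi_\kappa(w)=\frac{e^{\kappa w}-1}{\kappa}\quad(\kappa>0),\qquad\varphi_0(w)=w.$$
For $\alpha,\lambda>0$ define the probability density
\begin{equation}\label{errors}
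f_{\alpha,\kappa,\lambda}(y)\;\propto\;(-\varphi_\kappa(y))^{\alpha-1}e^{\lambda y},\qquad y<0.
\end{equation}
If $\e$ has this density, then $-\e$ is gamma distributed for $\kappa=0$, and $e^{\kappa\e}$ is Beta$(\lambda/\kappa,\alpha)$ distributed for $\kappa>0$. For $\alpha=1$, $-\e$ is exponential whatever the value of $\kappa$. The density determines $\alpha$ and $\lambda$, and it determines $\kappa$ if $\alpha\neq1$. Beta and gamma laws were already used for efficiencies by Afriat (1972) and Richmond (1974).

A polynomial is {\it multi-affine} if its degree in each variable is at most one. Let $\Omega$ be a frontier region and $\lambda\in(0,\infty)^d$. We consider probability densities $\rho$ of the following two types.
\begin{enumerate}
\item[(\textbf{E})] $\rho(w)\propto e^{\lambda^Tw}\,I\{w\in\Omega\}$. In this case we put $\alpha=1$.
\item[(\textbf{P})] $\rho(w)\propto P(z(w))^{\alpha-1}e^{\lambda^Tw}\,I\{w\in\Omega\}$, where $\alpha>0$, $\alpha\ne1$,
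$$z(w)=(\varphi_{\kappa_1}(w_1),\dots,\varphi_{\kappa_d}(w_d)),\qquad\kappa_1,\dots,\kappa_d\ge0,$$
and $P$ is a multi-affine polynomial such that $P\circ z$ is positive on $\Omega$ and zero on $\partial\Omega$.
\end{enumerate}

\begin{lemma}\label{sufficient}
If $W$ has a density of type {\rm(E)} or {\rm(P)}, then $W$ is reversible and $\e_j$ has the density $f_{\alpha,\kappa_j,\lambda_j}$.
\end{lemma}

\pf In case (P), fix $w_{-j}\in\Omega_j$. The polynomial is affine in $z_j$ and vanishes at $w_j=h_j=h_j(w_{-j})$. So for some $D_j(w_{-j})>0$,
\begin{equation}\label{factor}
P(z(w))=D_j\,(\varphi_{\kappa_j}(h_j)-\varphi_{\kappa_j}(w_j))=D_j\,e^{\kappa_jh_j}\,(-\varphi_{\kappa_j}(w_j-h_j)).
\end{equation}
Thus in both cases $\rho(w)$ is $f_{\alpha,\kappa_j,\lambda_j}(w_j-h_j(w_{-j}))$ times a positive function of $w_{-j}\in\Omega_j$. This gives \ref{A1} and \ref{A3}. Assumption \ref{A2} holds because an open lower set is the interior of its closure. \done

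\begin{example}\rm
Take independent variables with continuous, strictly increasing distribution functions $G_j$ and condition them to lie in an arbitrary frontier region. The transformations $\Lambda_j=\log G_j$ lead to a constant multiple of $e^{w_1+\dots+w_d}$ on the transformed region, which is type (E). This is the quasi-independence known from truncated data (Tsai, 1990). No smoothness of the frontier is needed.
\end{example}

\begin{example}\rm
The following distributions are of type (P) when $\alpha\neq1$.
\begin{itemize}
\item With $P\circ z=1-\sum_je^{w_j}$, the vector $(e^{W_j})_j$ has a Dirichlet distribution.
\item Let $A$ be a symmetric matrix, $\kappa_j=0$ and $P(w)=\det(A-\mbox{diag}(w))$, and let $\Omega$ be the set where $A-\mbox{diag}(w)$ is positive definite. The functions $h_j$ are Schur complements. This contains the laws of Massam and Weso{\l}owski (2004) and, for $\alpha=1/2$, those of Sabot et al.\ (2017).
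\item Let $W_d=\log Y$ and $W_j=-\log X_j$ for $j<d$, and take
$$P\circ z=1-y^{\kappa}\Big(a_0+\sum_{j<d}a_jx_j^{-\kappa}\Big),\qquad \kappa,a_0,\dots,a_{d-1}>0,\quad\lambda_d>\sum_{j<d}\lambda_j.$$
The frontier $y=(a_0+\sum_j a_jx_j^{-\kappa})^{-1/\kappa}$ is a CES production function with one fixed factor.
\end{itemize}
\end{example}

\section{Main result}

\begin{theo}\label{main}
Let $d\ge2$ and let $W$ be indecomposable. Then $W$ is reversible if and only if it has a density of type {\rm(E)} or {\rm(P)}. In particular, the errors of a reversible $W$ have densities $f_{\alpha,\kappa_j,\lambda_j}$ with a common $\alpha$.

For $d=2$ and type {\rm(P)}, the functions $h_1$ and $h_2$ are mutually inverse bijections between $\Omega_1$ and $\Omega_2$, and $\varphi_{\kappa_2}\circ h_2\circ\varphi_{\kappa_1}^{-1}$ is a M\"obius map.
\end{theo}

Some comments on the scope of the theorem are in order.
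\begin{itemize}
\item The existence of a joint density is part of the conclusion. So is the analyticity of the boundary functions when the errors are not exponential.
\item We do not know whether \ref{A3} can be dropped. For this reason the density-free characterizations for fixed frontiers cited in the introduction are not special cases of the theorem.
\item Integrability of $\rho$ is part of the definition of both types. We make the admissible polynomials and parameters explicit only for $d=2$, in Corollary \ref{list}.
\end{itemize}

The core of the proof is the following result on a functional equation with five unknown continuous functions. Put $S_\kappa(u)=(2/\kappa)\sinh(\kappa u/2)$ for $\kappa>0$ and $S_0(u)=u$, so that $-\varphi_\kappa(-u)=e^{-\kappa u/2}S_\kappa(u)$.

\begin{theo}\label{fe}
Let $I=(-\infty,r)$ with $r\le\infty$. Let $B:I\to\R$ be continuous and strictly increasing with $B(t)\to\infty$ as $t\uparrow r$. Assume that $B$ is aperiodic, meaning that for no $u>0$ is the function $\Delta_u(t)=B(t)-B(t-u)$ constant on $I$. Let $\ell,m:(0,\infty)\to\R$ and $a,b:I\to\R$ be continuous with
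\begin{equation}\label{eq}
\ell(t-s)-m(B(t)-B(s))=a(s)-b(t)\qquad\mbox{for all }s<t\mbox{ in }I.
\end{equation}
Then either $\ell$ and $m$ are affine, or there are $c\ne0$ and $\kappa_1,\kappa_2\ge0$ such that $\ell-c\log S_{\kappa_1}$ and $m-c\log S_{\kappa_2}$ are affine and $\varphi_{\kappa_2}\circ(-B)\circ\varphi_{\kappa_1}^{-1}$ is a M\"obius map.
\end{theo}

Theorem \ref{fe} is proved in section \ref{proof-fe} of the appendix and Theorem \ref{main} in section \ref{proof-main}. We turn to the consequences.

\begin{cor}\label{list}
Let $d=2$. Put $T_j=e^{\kappa_jW_j}$ if $\kappa_j>0$ and $T_j=-W_j$ if $\kappa_j=0$. Up to a translation of $W$ and an exchange of its coordinates, the laws of type {\rm(P)} are those for which the density of $(T_1,T_2)$ is proportional to one of the following, with $p_1,p_2>0$ and $1/0=\infty$.
\begin{enumerate}[label={\rm(\alph{*})}]
\item $(t_1t_2-c)^{\alpha-1}e^{-p_1t_1-p_2t_2}$ on $\{t_1>0,\ t_2>c/t_1\}$, where $c>0$.
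\item $((1-at_1)t_2-t_1)^{\alpha-1}t_1^{p_1-1}e^{-p_2t_2}$ on $\{0<t_1<1/a,\ t_2>t_1/(1-at_1)\}$, where $a\ge0$.
\item $(1-at_1-bt_2-ct_1t_2)^{\alpha-1}t_1^{p_1-1}t_2^{p_2-1}$ on $\{0<t_1<1/a,\ 0<t_2<(1-at_1)/(b+ct_1)\}$, where $a,b\ge0$ and $ab+c>0$, with $p_1<p_2$ if $a=0$ and $p_2<p_1$ if $b=0$.
\end{enumerate}
\end{cor}

\pf The frontier is the graph $t_2=R(t_1)$ of a M\"obius map, and $w_2\to-\infty$ along it as $w_1\uparrow\sup\Omega_2$.

Let $\kappa_1=\kappa_2=0$. If $R$ were affine, the density of $T_1$ would be an exponential function on all of $\R$. So $R$ has a finite pole, and a translation gives (a). If $\kappa_1>0=\kappa_2$, then $R$ increases to $\infty$ on an interval $(0,1/a)$. It is therefore finite at $0$, and a translation gives (b). If $\kappa_1,\kappa_2>0$, then $R$ decreases to $0$ on an interval $(0,1/a)$, which gives (c).

The marginal densities of $T_1$ are proportional to
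$$t^{\alpha-1}e^{-p_1t-p_2c/t},\qquad t^{p_1-1}(1-at)^{\alpha-1}e^{-p_2t/(1-at)},\qquad \frac{t^{p_1-1}(1-at)^{\alpha+p_2-1}}{(b+ct)^{p_2}},$$
respectively. They are integrable exactly under the stated conditions. \done

The next corollary concerns model (\ref{nst}). It assumes nothing about the error distribution in the reversed model, not even that it is one-sided.

\begin{cor}\label{orientation}
In model {\rm(\ref{nst})} let $X$ take values in an open interval $\mathcal X$ on which its distribution function is continuous and strictly increasing. Let $h_0$ be continuous and not constant on $\mathcal X$, and let $\e$ have a positive continuous density on $(-\infty,0)$. Say that the model can be reversed if
$$M(X)=k(\Lambda_0(Y))+\eta,\qquad\eta\mbox{ independent of }Y,$$
for a continuous strictly monotone $M$ on $\mathcal X$ and a continuous $k$ on $(-\infty,\sup h_0)$.

{\bf (i).} If the model can be reversed, then $h_0$ is monotone and the density of $\e$ is of the form {\rm(\ref{errors})}.

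{\bf (ii).} If $h_0$ is strictly monotone and bounded below, then the model can be reversed if and only if $-\e$ is exponential.
\end{cor}

\pf Suppose that the model can be reversed, and let $\Sigma$ be the support of $\eta$. For almost every $y<\sup h_0$, the conditional support of $M(X)$ given $\Lambda_0(Y)=y$ equals both $k(y)+\Sigma$ and the closure of $M(\{h_0>y\})$. These sets decrease in $y$ and are not all equal. Hence $k$ is not constant, $\Sigma\ne\R$, and by continuity $\Sigma+k(y')-k(y)\subset\Sigma$ for all $y<y'$. So $\Sigma$ is stable under all small shifts of one sign, and it is a half-line.

Changing the sign of $M$ if necessary and adding a constant, we get $\Sigma=(-\infty,0]$. Then $(\Lambda_0(Y),M(X))$ is reversible and indecomposable, with $h_1=h_0\circ M^{-1}$. Remark \ref{support} and Theorem \ref{main} give (i). For type (P) the function $h_1$ maps onto the lower set $\Omega_2$ and is unbounded below. This gives necessity in (ii).

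For sufficiency let $-\e$ have rate $\lambda$. We may assume that $h_0$ is decreasing. The measure $\nu(dx)=e^{-\lambda h_0(x)}\mathbb P(X\in dx)$ is finite and has no atoms. Given $\Lambda_0(Y)=y$, the law of $X$ is the normalized restriction of $\nu$ to the initial segment $\{h_0>y\}$ of $\mathcal X$. With $M(x)=\log\nu((-\infty,x])$ and $k(y)=\log\nu(\{h_0>y\})$, the variable $e^\eta$ is conditionally uniform on $(0,1)$. \done

For example, half-normal errors identify the orientation, whatever the transformations. Among the four models simulated by Neumeyer et al.\ (2020), taken with a uniform random covariate, exactly one can be reversed. It is the one with $h_0(x)=\frac12\sin(2\pi x)+4x$ and exponential errors.

\begin{cor}\label{kv}
Let $g$ be a decreasing bijection of $(0,\infty)$. Let $U$ and $V$ be independent positive random variables, where $V$ has a positive continuous density on $(0,\infty)$. If $g(U+V)$ and $g(U)-g(U+V)$ are independent, then either $V$ is exponential, or
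\begin{equation}\label{hyperbola}
\varphi_{\kappa_1}(x)\,\varphi_{\kappa_2}(g(x))\mbox{ is constant in $x$ for some }\kappa_1,\kappa_2\ge0.
\end{equation}
The first case occurs for every $g$.
\end{cor}

\pf Put $V'=g(U)-g(U+V)$ and let $u_0$ be the left endpoint of the support of $U$. For almost every $t>u_0$, the law of $U$ given $U+V=t$ is equivalent to the law of $U$ restricted to $(0,t)$. So the right endpoint of the support of $V'$ is $g(u_0+)-g(t)$. It does not depend on $t$, which forces $u_0=0$. The support of $V'$ also contains $g(x)-g(t)$ for each support point $x>0$ of $U$ and almost every $t>x$. Hence it is $[0,\infty)$.

It follows that $W=(-U-V,-g(U))$ is reversible and indecomposable, with $\Omega_1=\Omega_2=(-\infty,0)$, errors $-V$ and $-V'$, and $h_2(w)=-g(-w)$. If $V$ is not exponential, Theorem \ref{main} shows that $\varphi_{\kappa_2}(-g(x))$ is a M\"obius function of $\varphi_{\kappa_1}(-x)$. Now $\varphi_\kappa(x)$ is a M\"obius function of $\varphi_\kappa(-x)$, and every decreasing M\"obius bijection of $(0,\infty)$ is of the form $c/x$. This gives (\ref{hyperbola}).

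Finally, for arbitrary $g$, let $V$ be standard exponential and let the law of $U$ be proportional to $e^{-s}\,d(e^{-g(s)})$. The law of $(U,U+V)$ is proportional to $d(e^{-g(s)})\,e^{-t}dt$ on $\{s<t\}$. Hence $\mathbb P(V'>v\mid U+V=t)=e^{-v}$. \done

\begin{rem}\rm
According to which of $\kappa_1,\kappa_2$ vanish, (\ref{hyperbola}) gives the four classes in Theorem 2.2 of Koudou and Vallois (2012). The exponential case has to be excluded from that theorem even under its smoothness assumptions, as $g(x)=x^{-2}$ shows. Their Lemma 3.4 divides by the second derivative of the log-density of $V$, which is zero in this case.
\end{rem}

\appendix

\section{Proof of Theorem \ref{fe}}\label{proof-fe}

Counting fixed points to detect projective structure is a familiar idea for group actions in dimension one; see Ghys (2001). The passage from monotonicity to convexity to differentiability is used for other functional equations by Acz\'el, Maksa and P\'ales (1999). For smooth data, identity (\ref{ode}) below is equation (3.14) of Koudou and Vallois (2012). No results from these papers are needed.

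Call a function of two variables {\it separable} if it is a function of the first plus a function of the second. Taking the mixed derivative in the sense of distributions shows that $\ell(t-s)$ is separable near $(s_0,t_0)$ if and only if $\ell$ is affine near $t_0-s_0$.

The hypotheses are symmetric in $\ell$ and $m$. To see this, put $\tilde I=-B(I)$ and $\tilde B(y)=-B^{-1}(-y)$, and substitute $\tilde s=-B(t)$, $\tilde t=-B(s)$. Then $\tilde t-\tilde s=B(t)-B(s)$ and $\tilde B(\tilde t)-\tilde B(\tilde s)=t-s$. The function $\tilde B$ is aperiodic, since $\tilde B(\cdot)-\tilde B(\cdot-v)\equiv u$ would imply $\Delta_u\equiv v$.

\subsection{From continuity to convexity}

\step{Step 1. Either $\ell$ and $m$ are affine, or neither is affine on any interval.}
Let $N$ and $N'$ be the open sets of points near which $\ell$ and $m$, respectively, are affine. By (\ref{eq}),
$$t-s\in N\iff B(t)-B(s)\in N'.$$
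Both differences take all positive values. So it suffices to show that $N$ is empty or equal to $(0,\infty)$. Otherwise some component $N_0$ of $N$ has an endpoint $u\in(0,\infty)$, and $u\notin N$. The set $\{(s,t)\mid t\in I,\ t-s\in N_0\}$ is connected, so $B(t)-B(s)$ maps it into one component $N_0'$ of $N'$. Every value of $\Delta_u$ then lies in the closure of $N_0'$ but not in $N'$, and so is an endpoint of $N_0'$. By continuity $\Delta_u$ is constant, a contradiction.

From now on we assume $N=N'=\emptyset$. For $u,v\ge0$ define the continuous, strictly increasing map
$$\gamma=\gamma_{u,v}:I\to I,\qquad\gamma t=B^{-1}(B(t-u)+v).$$
Since $B(\gamma t)-B(\gamma s)=B(t-u)-B(s-u)$, two applications of (\ref{eq}) show that
\begin{equation}\label{inv}
\ell(\gamma t-\gamma s)-\ell(t-s)\quad\mbox{is separable on }\{s<t\}.
\end{equation}

\step{Step 2. For no $\delta>0$ is $\ell(\cdot+\delta)-\ell$ constant on an open interval.}
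Suppose the contrary. As $I$ is unbounded below, there are $s_1$, $s_2=s_1+\delta$ and an open interval $J$ with compact closure in $(s_2,r)$ such that $\ell(t-s_1)-\ell(t-s_2)$ is constant for $t\in J$. Put $\delta(u,v)=\gamma_{u,v}s_2-\gamma_{u,v}s_1$. By (\ref{inv}), the function $\ell(\cdot+\delta(u,v))-\ell$ is constant on the interval $\gamma_{u,v}J-\gamma_{u,v}s_2$.

Each point of $[0,\infty)^2$ has a connected neighborhood $O$ such that, for $(u,v)\in O$, these intervals contain a common open interval $J_0$. If $\delta(O)$ contained an open interval $J_1$, then $\ell(x+x')$ would be separable on $J_0\times J_1$, contradicting $N=\emptyset$. So $\delta(u,v)$ is locally constant, and hence equal to $\delta$ throughout. Therefore
$$\Delta_\delta(\gamma_{u,v}s_2)=B(\gamma_{u,v}s_2)-B(\gamma_{u,v}s_1)=\Delta_\delta(s_2-u).$$
As $v$ varies, $\gamma_{u,v}s_2$ runs through $[s_2-u,r)$. Since $u$ is arbitrary, $\Delta_\delta$ is constant on $I$, a contradiction.

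\step{Step 3. For $u>0$, the function $\Delta_u$ takes no value three times.}
Suppose that $\Delta_u(x_i)=v$ for $x_1<x_2<x_3$. The fixed points of $\gamma=\gamma_{u,v}$ are exactly the solutions of $\Delta_u=v$. Put $\psi(t)=\ell(t-x_1)-\ell(t-x_2)$ for $t\in(x_2,r)$. By (\ref{inv}) the difference $\psi\circ\gamma-\psi$ is constant, and it vanishes at $x_3$. So $\psi\circ\gamma=\psi$.

Assume that $J$ is a component of the open set $\{t\in(x_2,r)\mid\gamma t\ne t\}$. Let $x^*$ be its endpoint on the side of $x_3$. This is a fixed point in $(x_2,r)$. If $\gamma$ moves the points of $J$ towards $x^*$, then $\gamma^nt\to x^*$ for every $t\in J$. Otherwise $\gamma$ maps the interval between $x^*$ and $t$ onto a larger one, so the inverse iterates $\gamma^{-n}t$ exist in $J$ and converge to $x^*$. In both cases $\psi\equiv\psi(x^*)$ on $J$, which contradicts Step 2.

Hence $\gamma$ is the identity on $[x_2,r)$. The same argument with $\ell(x_3-s)-\ell(x_2-s)$, $s<x_2$, and the fixed point $x_1$ shows that $\gamma$ is the identity on $(-\infty,x_2]$. Thus $\Delta_u\equiv v$, a contradiction.

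\step{Step 4. $B$ is strictly convex or strictly concave on some bounded open interval $K$.}
If $\Delta_u(x)=\Delta_u(x')$ with $x<x'$, then by Step 3 the function $\Delta_u$ has on $[x,x']$ a maximum above this value (a peak) or a minimum below it (a valley). There cannot be two peaks on disjoint intervals. Indeed, a level slightly below the top of the lower peak would be attained twice in its own interval, and once more on the way to the top of the other peak. Likewise there cannot be two such valleys.

Fix three disjoint compact intervals of positive length in $I$. By the above, every $\Delta_u$ is injective, hence monotone, on one of them. Along some sequence $u_n\downarrow0$ the interval and the direction of monotonicity are the same. Let $K$ be the interior of this interval. Since $\Delta_{u_n}/u_n\to B'$ in the sense of distributions, $B$ is convex or concave on $K$. By Step 3 it is not affine on any subinterval.

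In particular, $B$ is locally Lipschitz on $K$, and $\xi=1/B'$ (with the right derivative) is finite and strictly monotone there.

\subsection{From convexity to the explicit solution}

\step{Step 5. A linear equation for $\xi$.}
For a continuous function $G$ on $\{(s,t)\in K^2\mid s<t\}$ define the distribution
$$LG=\partial_s(\xi(s)G)+\partial_t(\xi(t)G)-G\cdot(d\xi(s)\,dt+ds\,d\xi(t)).$$
The operator $L$ is continuous under locally uniform convergence, and $LG=\xi(s)\partial_sG+\xi(t)\partial_tG$ for locally Lipschitz $G$. The three identities
\begin{gather*}
L[m(B(t)-B(s))]=0,\qquad\partial_s\partial_tL[a(s)-b(t)]=0,\\
L[\ell(t-s)]=-\partial_s(\xi(t)\ell(t-s))-\partial_t(\xi(s)\ell(t-s))
\end{gather*}
are immediate for arbitrary smooth $m,a,b,\ell$. By approximation they hold for continuous ones. So (\ref{eq}) gives
\begin{equation}\label{weak}
\partial_s\partial_t\big[\partial_s(\xi(t)\ell(t-s))+\partial_t(\xi(s)\ell(t-s))\big]=0.
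\end{equation}
This derivation is valid on every open interval where $B$ is locally Lipschitz and $1/B'$ has locally bounded variation.

Let $\omega=\ell''$, a distribution on $(0,\infty)$. If a smooth function $\zeta$ satisfies (\ref{weak}) in place of $\xi$, then in the coordinates $x=(s+t)/2$, $u=t-s$ the equation reads
\begin{equation}\label{ode}
\big(\zeta(x+\tfrac u2)-\zeta(x-\tfrac u2)\big)\,\omega'(u)+\big(\zeta'(x+\tfrac u2)+\zeta'(x-\tfrac u2)\big)\,\omega(u)=0.
\end{equation}
The left hand side is a distribution in $u$ that depends continuously on $x$. So it vanishes for each fixed $x$.

\step{Step 6. The form of $\ell$ and $m$ near zero.}
Equation (\ref{weak}) is linear in $\xi$ and invariant under translations of $\xi$. It therefore holds, on a slightly smaller interval, for the convolution $\zeta$ of $\xi$ with a narrow smooth probability density. Since $\xi$ is strictly monotone, $\zeta'$ has no zero. So (\ref{ode}) is a linear differential equation with smooth coefficients and nonvanishing leading coefficient. Hence $\omega$ is smooth on some interval $(0,u_0)$, and it has no zero there because $N=\emptyset$. A Taylor expansion at $u=0$ gives
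$$-\frac{\omega'(u)}{\omega(u)}=\frac2u+\frac{\zeta'''(x)}{6\zeta'(x)}\,u+O(u^3).$$
Thus $\zeta'''=k\zeta'$ for a constant $k$ that depends only on $\omega$. Letting the width of the smoothing density tend to zero, we get $\xi'''=k\xi'$ on $K$.

Let $\sigma$ solve $4\sigma''=k\sigma$ with $\sigma(0)=0$ and $\sigma'(0)=1$. For every solution of $\zeta'''=k\zeta'$, the two coefficients in (\ref{ode}) are $\zeta'(x)\sigma(u)$ and $2\zeta'(x)\sigma'(u)$. So (\ref{ode}) implies
\begin{equation}\label{sigma}
\zeta'(x)\,(\sigma^2\omega)'(u)=0.
\end{equation}
Hence $\ell''=-c/\sigma^2$ on an interval $(0,u_0)$, with $c\ne0$. In particular, $\ell$ is analytic there and $\ell''$ has no zero. By symmetry the same is true of $m$ on an interval $(0,v_0)$.

\step{Step 7. Conclusion.}
Fix $t_0\in I$ and take $s_1<s_2<t_0$ close to $t_0$. By (\ref{eq}), for $t$ near $t_0$,
$$\ell(t-s_1)-\ell(t-s_2)=\Psi(B(t))+a(s_1)-a(s_2),$$
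where $\Psi(y)=m(y-B(s_1))-m(y-B(s_2))$. By Step 6, both the left hand side and $\Psi$ are analytic with nonzero derivative at the relevant points. So $B$ is analytic on $I$ and $B'>0$. Consequently $\xi=1/B'$ is a nonconstant solution of $\xi'''=k\xi'$ on all of $I$.

If $k<0$, then $B'$ is periodic, which contradicts aperiodicity. So $k=\kappa_1^2$ with $\kappa_1\ge0$, and $\sigma=S_{\kappa_1}$. Step 5 now applies on all of $I$ with $\zeta=\xi$. There are arbitrarily negative $x$ with $\xi'(x)\ne0$, so (\ref{sigma}) gives
$$\ell''=-c/S_{\kappa_1}^2=(c\log S_{\kappa_1})''\quad\mbox{on }(0,\infty).$$
By symmetry $m''=-\tilde c/S_{\kappa_2}^2$ on $(0,\infty)$ for some $\tilde c\ne0$ and $\kappa_2\ge0$. Applying $\partial_s\partial_t$ to (\ref{eq}) yields
$$\frac{c}{S_{\kappa_1}(t-s)^2}=\frac{\tilde c\,B'(s)B'(t)}{S_{\kappa_2}(B(t)-B(s))^2},$$
and $t\downarrow s$ shows that $c=\tilde c$. Note that $S_\kappa(t-s)^{-2}=\varphi_\kappa'(s)\varphi_\kappa'(t)/(\varphi_\kappa(t)-\varphi_\kappa(s))^2$. Hence the analytic function $R=\varphi_{\kappa_2}\circ(-B)\circ\varphi_{\kappa_1}^{-1}$ satisfies
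$$\frac{R'(z)R'(z_0)}{(R(z)-R(z_0))^2}=\frac1{(z-z_0)^2}.$$
Integration over $z>z_0$ shows that $R'(z_0)/(R(z)-R(z_0))-1/(z-z_0)$ is constant there. So $R$ is a M\"obius map. \done

\section{Proof of Theorem \ref{main}}\label{proof-main}

\subsection{Two variables}

Let $\Omega\subset\R^2$ be a frontier region, with points written as $(x,y)$. Its projections are intervals $\Omega_2=(-\infty,r_1)$ on the $x$-axis and $\Omega_1=(-\infty,r_2)$ on the $y$-axis, where $r_j=\sup h_j$. On $\Omega_2\times\Omega_1$ the inequalities $x<h_1(y)$ and $y<h_2(x)$ are equivalent. Put
$$I=\{x\in\Omega_2\mid h_2(x)<r_2\},\qquad I'=\{y\in\Omega_1\mid h_1(y)<r_1\}.$$
If $x\in I$ and $y=h_2(x)$, then $h_1(y)\le x<h_1(y')$ for all $y'<y$. By continuity,
\begin{equation}\label{inverse}
h_1(h_2(x))=x\quad\mbox{whenever }h_2(x)\in\Omega_1.
\end{equation}
The same holds with the indices exchanged. So there are two possibilities. Either $\Omega$ is a quadrant and both $h_j$ are constant. Or $I$ and $I'$ are nonempty open intervals with right endpoints $r_1$ and $r_2$, and $h_2:I\to I'$ is a decreasing homeomorphism with inverse $h_1$.

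\begin{lemma}\label{plane}
Let $(W_1,W_2)$ be reversible and assume that $\Omega$ is not a quadrant. Then the errors have densities $f_{\alpha,\kappa_j,\lambda_j}$ with a common $\alpha$. If $\alpha\ne1$, then $I=\Omega_2$, $I'=\Omega_1$, and $\varphi_{\kappa_2}\circ h_2\circ\varphi_{\kappa_1}^{-1}$ is a M\"obius map.
\end{lemma}

\pf Say that $\e_1$ has the positive continuous density $f_1$. We first transfer this regularity to $\e_2$. Let $\mu$ be the law of $W_2$. Then $W_1$ has the density $q(x)=\int f_1(x-h_1(y))\,\mu(dy)$, which is positive on $\Omega_2$. Computing the law of $W_2$ given $W_1=x$ in two ways, we get for almost every $x\in\Omega_2$
\begin{equation}\label{bayes}
q(x)\,\mathbb P(h_2(x)+\e_2\in dy)=f_1(x-h_1(y))\,I\{y<h_2(x)\}\,\mu(dy).
\end{equation}
In particular, $\e_2$ has no atom at zero.

Integrate (\ref{bayes}) against a nonzero continuous function $\chi\ge0$ with compact support in $(-\infty,h_2(x_0))$. The two resulting integrals are positive and continuous in $x$ near $x_0$. So $q$ has a positive continuous version on $\Omega_2$. With this version (\ref{bayes}) holds on $(-\infty,h_2(x))$ for every $x\in\Omega_2$.

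Now fix $y_0\in I'$. Put $x=h_1(y')$ in (\ref{bayes}), divide by $q(x)$, and integrate against $\chi(y')\,dy'$, where this time $\chi$ has compact support in $(y_0,r_2)$. On $(-\infty,y_0)$, the left hand side becomes the measure with the positive continuous density $\mathbb E[\chi(y-\e_2)]$. The right hand side becomes $\mu$ times a positive continuous function. Letting $y_0\uparrow r_2$, we see that $\mu$ has a positive continuous density $p$ on $\Omega_1$. By (\ref{bayes}), $\e_2$ has a positive continuous density $f_2$ on $(-\infty,0)$. With $\ell(u)=\log f_1(-u)$ and $m(v)=\log f_2(-v)$ we obtain
\begin{equation}\label{logs}
\ell(h_1(y)-x)-m(h_2(x)-y)=\log q(x)-\log p(y)\qquad\mbox{for all }(x,y)\in\Omega.
\end{equation}

Suppose that $I$ has a finite left endpoint $x_0$. Then $h_2=r_2$ on $(-\infty,x_0)$. Taking $y=h_2(t)$ in (\ref{logs}) shows that $\ell(t-x)$ is separable on $(-\infty,x_0)\times I$. The differences $t-x$ fill $(0,\infty)$, so $\ell$ is affine. Taking $x=h_1(y')$ then shows that $m(y'-y)$ is separable on $\{y'\in I',\ y<y'\}$, so $m$ is affine too. Thus both errors have densities (\ref{errors}) with $\alpha=1$. The same follows if $I'$ is bounded below.

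Otherwise $I=\Omega_2$ and $I'=\Omega_1$. With $B=-h_2$, $x=s$ and $y=h_2(t)$, equation (\ref{logs}) becomes (\ref{eq}) with $a=\log q$, and $B(t)\to\infty$ as $t\uparrow r_1$. To check aperiodicity, suppose that $\Delta_u$ is constant. Then $r_1=\infty$, and the left hand side of (\ref{eq}) is the same at $(s,t)$ and at $(s-u,t-u)$. So $q(s)/q(s-u)$ is constant on $\R$, which is impossible for a probability density. Hence Theorem \ref{fe} applies. It gives the assertion with $\alpha=1$ or $\alpha=c+1$, and integrability of $f_1,f_2$ forces $\alpha,\lambda_1,\lambda_2>0$. \done

\subsection{Two auxiliary lemmas}

The first lemma is a version of the standard fact that full conditional distributions determine a joint distribution. Fix a frontier region $\Omega$ and densities $f_j$ that are positive on $(-\infty,0)$. Say that a measurable function $\rho\ge0$ on $\Omega$ {\it factorizes} if it is not almost everywhere zero and, for each $j$, the ratio $\rho(w)/f_j(w_j-h_j(w_{-j}))$ is almost everywhere equal to a function of $w_{-j}$.

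\begin{lemma}\label{gibbs}
Let $W$ satisfy {\rm(\ref{model})}, where $W_{-j}\in\Omega_j$ almost surely and $\e_j\le0$ is independent of $W_{-j}$ with density $f_j$. Then $W$ has a density on $\Omega$, and this density factorizes. Any two factorizing functions are proportional almost everywhere.
\end{lemma}

\pf Redraw the coordinates one after another from their conditional laws. This leaves the law of $W$ unchanged, and the result has a density given the starting point. So $W$ has a density, and it factorizes by independence.

Suppose that a measurable function on $\Omega$ is, for each $j$, almost everywhere a function of $w_{-j}$. Then all distributional derivatives of its arctangent vanish, so it is almost everywhere constant on the connected set $\Omega$. Apply this first to $I\{\rho>0\}$ for a factorizing $\rho$, and then to the ratio of two factorizing functions. \done

We will twice use the following observation.
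\begin{enumerate}
\item[(\textbf{D})] Let $Q=Ez_k+E'$ and $Q_1=Gz_k+G'$ be real polynomials, where $E,E',G,G'$ do not involve $z_k$, and let $Q$ be irreducible. Suppose that, for all $z_{-k}$ in a nonempty open set, $E\ne0$ and $Q_1$ vanishes at $z_k=-E'/E$. Then $Q$ divides $Q_1$.
\end{enumerate}
Indeed, $GE'=G'E$ identically, so $EQ_1=GQ$, and $Q$ does not divide $E$.

Call a function on an interval {\it fractional linear} if it is constant or a M\"obius map. The next lemma is an elementary relative of the theorem that separately rational functions are rational (Palais, 1978).

\begin{lemma}\label{separate}
Let $O\subset\R^n$ be open and connected. Let $H:O\to\R$ be continuous, and fractional linear on every segment in $O$ parallel to an axis. Then $H=N/D$ with coprime multi-affine polynomials $N,D$ and $D>0$ on $O$.
\end{lemma}

\pf We show by induction on $n$ that on every open box in $O$ one has $DH=N$ for some polynomials $N$ and $D\not\equiv0$. This is clear for $n=1$. For $n>1$ write $z=(x,t)$, take three distinct values $t_1,t_2,t_3$ of the last coordinate, and put $H_i(x)=H(x,t_i)$. These functions are rational by induction. If $H_1\equiv H_2$, then $H=H_1$, because M\"obius maps are injective. Otherwise use the invariance of the cross-ratio,
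$$(H-H_1)(H_2-H_3)(t-t_3)(t_2-t_1)=(H-H_3)(H_2-H_1)(t-t_1)(t_2-t_3).$$
This is a linear equation for $H$ with rational coefficients. The coefficient of $H$ is not identically zero, as one sees at $t=t_3$. Clearing denominators completes the induction.

Overlapping boxes give the same rational function. So $DH=N$ on $O$ with coprime $N,D$. For generic $z_{-k}$, they remain coprime as polynomials in $z_k$ and keep their degrees. As $H$ is fractional linear in $z_k$, these degrees are at most one.

Suppose that an irreducible factor $Q$ of $D$ has a zero in $O$. Being multi-affine, $Q$ is harmonic, so it takes both signs in a small box around this zero. Join a generic point where $Q>0$ to a generic point where $Q<0$ by segments in the box parallel to the axes. On one of them $Q$ changes sign, so it has a zero in $O$ at which some $\partial_kQ\ne0$. Since $N=DH$ vanishes at all nearby zeros of $Q$, (D) shows that $Q$ divides $N$. This contradicts coprimality. So $D$ has no zero in $O$, and we may choose its sign. \done

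\subsection{The general case}

Sufficiency is Lemma \ref{sufficient}, and the statement for $d=2$ is contained in Lemma \ref{plane}. It remains to show that a reversible indecomposable $W$ is of type (E) or (P). Let $\Omega$ be as in Remark \ref{support}.

\step{Planar sections.}
Fix $i\ne j$ and let $C$ collect the other coordinates of $W$. For almost every value $c$ of $C$, the conditional law of $(W_i,W_j)$ satisfies (\ref{model}) and \ref{A1}. The error laws are unchanged, and the boundary functions are those of the section $\Omega^c$. The variables $W_i$ and $W_j$ lie almost surely in the projections of $\Omega^c$, and their conditional supports are lower sets by \ref{A1}. As $w_i\to-\infty$, the value $h_j(w_i,c)$ tends to the right endpoint of the projection on the $j$th axis. So the conditional support of $W_j$ is the closure of this projection, and likewise for $W_i$. Hence \ref{A2} holds conditionally as well. Call such values $c$ {\it good}. They have probability one, so they are dense among the $c$ with $\Omega^c\ne\emptyset$.

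Join $i$ and $j$ by an edge if some nonempty section $\Omega^c$ is not a quadrant. By continuity of $h_j$ this is an open condition on $c$, so it then holds for a good $c$. Let $A$ be the connected component of this graph that contains an index as in \ref{A3}. Applying Lemma \ref{plane} along the edges, we see that all $\e_i$ with $i\in A$ have positive continuous densities. If $|A|\ge2$, these are of the form $f_{\alpha,\kappa_i,\lambda_i}$ with a common $\alpha$.

\step{The graph is connected.}
Suppose that the complement $A'$ of $A$ is not empty. For $i\in A$, the function $h_i$ is constant in each variable $w_j$ with $j\in A'$. Since $\Omega_i$ is a lower set, $h_i$ does not depend on $w_{A'}$ at all.

Let $(x,y)$ and $(x',y')$ be points of $\Omega$, split according to $A$ and $A'$. Start from the coordinatewise minimum of $x$ and $x'$, and raise its coordinates one at a time to those of $x$. Paired with $y$, the point stays in $\Omega$. The relevant values of $h_i$ are the same for $y$ and $y'$, so it also stays in $\Omega$ when paired with $y'$. Hence $(x,y')\in\Omega$, and $\Omega$ is a product set.

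The conditional laws of $W_A$ given $W_{A'}$ thus satisfy the same regression equations on the same region. By Lemma \ref{gibbs} almost all of them coincide, which contradicts indecomposability. So $A=\{1,\dots,d\}$.

If $\alpha=1$, then $e^{\lambda^Tw}$ factorizes, and Lemma \ref{gibbs} gives type (E). From now on let $\alpha\ne1$, so that each $\kappa_j$ is determined by the law of $\e_j$.

\step{One polynomial for each orientation.}
Pass to the coordinates $z=z(w)$, and regard $H_j=\varphi_{\kappa_j}\circ h_j$ as a function of $z_{-j}$. By Lemma \ref{plane}, $H_j$ is fractional linear in $z_i$ on every line that corresponds to a good $c$. A continuous function $H$ on an interval is fractional linear if and only if $1,t,H(t),tH(t)$ are linearly dependent. This means that all $4\times4$ determinants of their values vanish, a condition that passes to limits. So $H_j$ is fractional linear on all lines parallel to an axis.

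By Lemma \ref{separate}, $H_j=N_j/D_j$ with coprime multi-affine $N_j,D_j$ and $D_j>0$ on the domain of $H_j$. The polynomial
$$P_j=N_j-z_jD_j=D_j\,(H_j-z_j)$$
is multi-affine and positive on $z(\Omega)$. It is irreducible, because it has degree one in $z_j$ and coprime coefficients.

\step{The polynomials agree.}
Let $i$ and $j$ be joined by an edge. Consider the points $w$ on the graph of $h_j$ with $w_{-i}\in\Omega_i$. The corresponding $w_{-j}$ form an open set, which is nonempty because some section is not a quadrant. By (\ref{inverse}) these points also lie on the graph of $h_i$, so $P_i\circ z$ vanishes at them. By (D), $P_j$ divides $P_i$. Both are irreducible and positive on $z(\Omega)$, so they differ by a positive constant factor. As the graph is connected, all $P_j$ are positive multiples of a single polynomial $P$.

The function $P\circ z$ vanishes on the graphs of all $h_j$, and these graphs are dense in $\partial\Omega$. Indeed, if $w\in\partial\Omega$ and $\delta>0$, then $w-(\delta,\dots,\delta)\in\Omega$. Raising the coordinates of this point to those of $w$ one at a time, we leave $\Omega$ through one of the graphs. So $P\circ z=0$ on $\partial\Omega$.

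By (\ref{factor}), the function $P(z(w))^{\alpha-1}e^{\lambda^Tw}$ factorizes. By Lemma \ref{gibbs} it is proportional to the density of $W$, which is therefore of type (P). \done

\section*{References}

\begin{description}
\item Acz\'el, J., Maksa, Gy. and P\'ales, Zs. (1999). Solution to a functional equation arising from different ways of measuring utility. {\it J. Math. Anal. Appl.} {\bf 233}, 740--748.
\item Afriat, S. N. (1972). Efficiency estimation of production functions. {\it Internat. Econom. Rev.} {\bf 13}, 568--598.
\item Darroch, J. N. and Ratcliff, D. (1971). A characterization of the Dirichlet distribution. {\it J. Amer. Statist. Assoc.} {\bf 66}, 641--643.
\item Fabius, J. (1973). Two characterizations of the Dirichlet distribution. {\it Ann. Statist.} {\bf 1}, 583--587.
\item Ghys, \'E. (2001). Groups acting on the circle. {\it Enseign. Math.} {\bf 47}, 329--407.
\item Ko{\l}odziejek, B., Weso{\l}owski, J. and Zeng, X. (2024). Discrete parametric graphical models with Dirichlet type priors. arXiv:2301.06058.
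\item Koudou, A. E. and Vallois, P. (2012). Independence properties of the Matsumoto-Yor type. {\it Bernoulli} {\bf 18}, 119--136.
\item Letac, G. and Weso{\l}owski, J. (2000). An independence property for the product of GIG and gamma laws. {\it Ann. Probab.} {\bf 28}, 1371--1383.
\item Lukacs, E. (1955). A characterization of the gamma distribution. {\it Ann. Math. Statist.} {\bf 26}, 319--324.
\item Massam, H. and Weso{\l}owski, J. (2004). The Matsumoto-Yor property on trees. {\it Bernoulli} {\bf 10}, 685--700.
\item Matsumoto, H. and Yor, M. (2001). An analogue of Pitman's $2M-X$ theorem for exponential Wiener functionals, Part II. {\it Nagoya Math. J.} {\bf 162}, 65--86.
\item Neumeyer, N., Selk, L. and Tillier, C. (2020). Semi-parametric transformation boundary regression models. {\it Ann. Inst. Statist. Math.} {\bf 72}, 1287--1315. arXiv:1804.05783.
\item Palais, R. S. (1978). Some analogues of Hartogs' theorem in an algebraic setting. {\it Amer. J. Math.} {\bf 100}, 387--405.
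\item Richmond, J. (1974). Estimating the efficiency of production. {\it Internat. Econom. Rev.} {\bf 15}, 515--521.
\item Sabot, C., Tarr\`es, P. and Zeng, X. (2017). The vertex reinforced jump process and a random Schr\"odinger operator on finite graphs. {\it Ann. Probab.} {\bf 45}, 3967--3986.
\item Sasada, M. and Uozumi, R. (2022). Yang-Baxter maps and independence preserving property. arXiv:2212.00963.
\item Simar, L. and Wilson, P. W. (1998). Sensitivity analysis of efficiency scores: how to bootstrap in nonparametric frontier models. {\it Management Sci.} {\bf 44}, 49--61.
\item Tsai, W.-Y. (1990). Testing the assumption of independence of truncation time and failure time. {\it Biometrika} {\bf 77}, 169--177.
\item Wilson, P. W. (2003). Testing independence in models of productive efficiency. {\it J. Productivity Anal.} {\bf 20}, 361--390.
\item Zhang, K. and Hyv\"arinen, A. (2009). On the identifiability of the post-nonlinear causal model. {\it Proc. 25th Conference on Uncertainty in Artificial Intelligence}, 647--655. arXiv:1205.2599.
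\end{description}

\end{document}
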